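# Cluster Flags: Which Alignments Survive a ReLU?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Sui and Ruan describe alignment between layers by flags of subspaces, and show that a nonlinear activation generically obstructs it through a commutator. We ask what a flag must look like if it nearly escapes this obstruction. The commutator, weighted by the data covariance and maximized over Gaussian data, is equivalent to the *leakage* of a subspace: how far ReLU can move a unit vector out of it. We prove that leakage equals, up to a universal factor, the distance to a subspace spanned by nonnegative vectors with disjoint supports. Thus every approximate sublattice of Euclidean space is close to a true sublattice, with a linear bound independent of width and rank. A deterministic polynomial-time algorithm finds that sublattice. For flags, depth matters. If the levels have leakage at most $\varepsilon_1,\dots,\varepsilon_L$, the worst-case distance to a ReLU-invariant flag has order exactly $\min\{1,(\sum_j\varepsilon_j^2)^{1/2}\}$. Every level can therefore be almost invariant while the flag stays far from all invariant flags.

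## 1 Introduction

Adjacent layers are aligned when the subspace written by one matches the subspace read by the next. Xiao, Sui and Ruan [1] organize such relations using flag varieties. They measure the effect of the intervening activation by the commutator $[D^2,P_V]$, where $D^2$ is the mean squared activation Jacobian and $P_V$ is the projector onto the subspace. They prove that this commutator is generically nonzero.

That result does not say what a small commutator means. We ask: **if a flag nearly escapes the obstruction, whatever the data, is it close to a flag that ReLU preserves exactly?** At a fixed width, compactness gives a qualitative answer. The question is whether an estimate holds as width, rank and depth grow. We show that width and rank have no effect, and we determine the effect of depth.

There are three contributions. **(1) An interpretation of the commutator** (Proposition 3.4): its covariance-weighted worst case is equivalent to leakage. **(2) Dimension-free rigidity** (Theorem 4.1, Corollary 4.2): leakage is equivalent to the distance from an invariant subspace, and can be estimated within a constant factor from the weights. Consequently, two rank-$r$ layers that are aligned through a ReLU need only $r$ neurons between them. **(3) The sharp depth law** (Theorems 5.1–5.2): along a flag, the errors add in squares, and this is optimal for every prescribed sequence of leakage bounds.

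## 2 Related Works

**Alignment and activations.** Besides [1], Nyström [2] studies spectral alignment through commutators involving activation gates. Godfrey et al. [3] identify the linear symmetries of ReLU as permutations and positive rescalings of neurons. Reductions in effective width have been obtained by reweighting neurons [4] and from the implicit bias of SGD [5]. These works do not estimate the distance to an invariant subspace.

**Stability in Banach lattices.** ReLU-invariant subspaces are the vector sublattices of $\mathbb R^d$, whose structure is classical [6]. The closest quantitative work we know is by Oikhberg and Tradacete [7]. They show, among other results, that positive operators $\ell_p\to L_p$ which almost preserve disjointness are close to operators which preserve it. There an exact lattice is given as the domain. Here only a subspace is given, and the lattice has to be found. Our coordinatewise cutoff and averaging over subsets have counterparts in their proofs.

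**Approximate algebras.** Kitaev [8] proves that a finite-dimensional approximate $C^*$-algebra is almost isomorphic to a true one, with universal constants. We borrow his plan of alternating an extension step with an error-reduction step. His steps need a bounded multiplication, which our Euclidean hypothesis does not supply, so both are built differently here.

**Other tools.** We use Gaussian representations of square functions [9], iterative reweighting and majority voting as in Clarkson [10] and Freund [11], and Sen's inequality for products of projectors [12]. The versions we need are proved below. To our knowledge, neither the dimension-free theorem for subspaces nor the depth law for flags was known.

## 3 Cluster Flags: The Geometry of ReLU Invariance

### 3.1 Layer Interfaces and Leakage

We write $x_+$ for the ReLU of $x\in\mathbb R^d$. Absolute values, minima $\wedge$, products and square roots of vectors are coordinatewise. Unmarked norms are Euclidean or operator norms. Put
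$$Q_V=I-P_V,\qquad \operatorname{gap}(V,S)=\|P_V-P_S\|\le1.$$
For subspaces of equal dimension, the gap is the sine of the largest principal angle, so
$$\operatorname{gap}(V,S)=\|Q_VP_S\|=\|Q_SP_V\|. \tag{1}$$
At an interface $\xi\mapsto W_2(W_1\xi)_+$, we take $V$ to be the column space of $W_1$, which contains the preactivations. In [1] the commutator is evaluated on the span of the features. The two spaces agree when $V$ is invariant and all inputs are allowed.

**Definition 3.1 (Leakage).** The leakage of a nonzero subspace $V\subseteq\mathbb R^d$ is
$$\ell(V)=\max_{x\in V,\ \|x\|=1}\|Q_Vx_+\|.$$

### 3.2 Cluster Flags

**Definition 3.2 (Cluster Flag).** A *cluster frame* is a family of nonnegative unit vectors with pairwise disjoint supports, called *atoms*. Its span is a *cluster subspace*. A *cluster flag* is a flag of cluster subspaces. For a flag $V_\bullet=(V_1\subseteq\dots\subseteq V_L)$ of nonzero subspaces, let
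$$\operatorname{dist}(V_\bullet)=\inf_{T_\bullet}\ \max_j\operatorname{gap}(V_j,T_j),$$
where $T_\bullet$ ranges over cluster flags with the same dimensions.

On a cluster subspace, the neurons in one atom are positive multiples of each other, so they switch on and off together.

**Remark 3.3 (Exactly Invariant Flags).** A subspace has zero leakage exactly when it is a cluster subspace. This classical fact is also a case of Theorem 4.1. In a cluster flag, each atom is a nonnegative combination of atoms at any later level. Hence the supports are nested or disjoint, and overlapping atoms are proportional on the smaller support. An invariant flag is thus a hierarchical clustering of neurons, together with one positive scale per neuron.

### 3.3 The Commutator Measures Leakage

For a random preactivation $z$, the activation metric of [1] is $D^2=\operatorname{diag}(\Pr[z_i>0])$. A single distribution may reveal nothing: if $z$ is a standard Gaussian vector in $V$, then $[D^2,P_V]=0$ for every $V$. We therefore vary the data and define
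$$\kappa(V)=\sup_z\frac{\|[D^2,P_V]\,\Sigma^{1/2}\|_F}{(\mathbb E\|z\|^2)^{1/2}}.$$
Here $z$ ranges over Gaussian vectors in $V$ that are not identically zero, with any mean, and $\Sigma$ is the covariance of $z$.

**Proposition 3.4 (Commutator and Leakage).** For every nonzero $V$,
$$0.48\,\ell(V)\le\kappa(V)\le\ell(V).$$
*Proof in Appendix A.*

Since $\|\Sigma^{1/2}\|_F^2\le\mathbb E\|z\|^2$, a uniform bound on the unweighted commutator $\|[D^2,P_V]\|_F$ also bounds the leakage.

## 4 Rigidity of Almost Invariant Subspaces

We now show that proximity to a cluster subspace is the only source of small leakage.

**Theorem 4.1 (Dimension-Free Rigidity).** There is a universal constant $C$ such that the following hold for every subspace $V\subseteq\mathbb R^d$ of dimension $r\ge1$.

1. Every cluster subspace $S$ satisfies $\operatorname{gap}(V,S)\ge\ell(V)/2$.
2. Some $r$-dimensional cluster subspace $S$ satisfies $\operatorname{gap}(V,S)\le C\,\ell(V)$.
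3. Given an orthonormal basis of $V$, a deterministic algorithm finds such an $S$ using $O(dr^3\log 2r)$ arithmetic operations, comparisons and square roots. It does not need to know $\ell(V)$.

*Proof in Appendix B.*

**Idea of the proof.** We add one atom at a time, either by splitting an existing atom or by creating a new one. Each addition multiplies the error by a large constant, so it must be followed by a step that restores error $O(\ell(V))$. Gaussian averaging shows that certain functions of arbitrarily many vectors nearly preserve $V$, at the cost of a bounded number of ReLUs. This repairs most atoms, with respect to any weighting of them. Reweighting and a majority vote then repair all atoms at once.

**Methodological implications.** The gap between $V$ and the algorithm's output estimates both $\ell(V)$ and $\kappa(V)$ within universal factors. These suprema over inputs and distributions can therefore be approximated from $W_1$ alone.

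The theorem also describes interfaces at which the second layer reads almost all of the activated output of the first.

**Corollary 4.2 (Alignment Through a ReLU).** Let $V$ be the column space of $W_1$ and $U$ the row space of $W_2$, both of dimension $r$ in $\mathbb R^d$. Suppose that $\|Q_Ux_+\|\le\varepsilon\|x\|$ for all $x\in V$. Then there is a $d\times r$ matrix $A$ whose columns form a cluster frame, whose span is within gap $(3C+2)\varepsilon$ of both $V$ and $U$, and such that
$$\|W_2(W_1\xi)_+-W_2A\,(A^\top W_1\xi)_+\|\le3C\varepsilon\,\|W_2\|\,\|W_1\xi\|\qquad\text{for all }\xi .$$

*Proof.* From $x=x_+-(-x)_+$ and (1) we get $\operatorname{gap}(U,V)\le2\varepsilon$, and so $\ell(V)\le3\varepsilon$. Let the columns of $A$ be the atoms of the subspace $S$ from Theorem 4.1. Then $\operatorname{gap}(V,S)\le 3C\varepsilon$. Finally, $A(A^\top x)_+=(P_Sx)_+$, and ReLU is 1-Lipschitz. ∎

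Equal ranks are needed. The layer $t\mapsto t_++(-t)_+$, read through $W_2=I_2$ before summation, has $\dim V=1$, $\dim U=2$ and $\varepsilon=0$. Yet $V=\mathbb R(1,-1)$ has gap at least $1/\sqrt2$ from every cluster line.

## 5 Rigidity Across Depth

### 5.1 Why Errors Add in Squares

Rounding each level of a flag separately produces cluster subspaces that need not be nested. Repairing the inclusions one at a time could lose a constant factor at each level. A simultaneous repair loses much less.

**Theorem 5.1 (Flag Rigidity).** Every flag $V_1\subseteq\dots\subseteq V_L\subseteq\mathbb R^d$ satisfies
$$\operatorname{dist}(V_\bullet)\le4C\Big(\sum_{j=1}^L\ell(V_j)^2\Big)^{1/2},$$
with $C$ as in Theorem 4.1. A cluster flag meeting this bound can be computed with polynomially many operations. *Proof in Appendix C.1.*

### 5.2 Why Depth Cannot Be Removed

**Theorem 5.2 (Sharpness).** For any $\varepsilon_1,\dots,\varepsilon_L\ge0$, there is a flag in $\mathbb R^{2L+1}$ with $\ell(V_j)\le\varepsilon_j$ for all $j$ and
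$$\operatorname{dist}(V_\bullet)\ge\frac1{16}\min\Big\{1,\Big(\sum_{j=1}^L\varepsilon_j^2\Big)^{1/2}\Big\}.$$
*Proof in Appendix C.2.*

**Geometric interpretation.** Take $\varepsilon_j=L^{-1/2}$. By Theorem 5.1, any $m$ levels of the resulting flag are within $O(\sqrt{m/L})$ of an invariant flag. The whole flag remains at distance at least $1/16$. Each level forces a small correction to $V_1$, and these corrections are mutually orthogonal. Flags therefore carry an obstruction that is asymptotically invisible on any $o(L)$ of their levels.

**Remark 5.3 (Other Activations).** Suppose that $\phi(ts)/t\to\alpha s+(1-\alpha)s_+$ as $t\to\infty$, with $\alpha\ne1$. This covers leaky ReLU, GELU, SiLU, Mish and softplus. If $\|Q_V\phi(x)\|\le\varepsilon\|x\|$ for all sufficiently large $x\in V$, then scaling gives $\ell(V)\le\varepsilon/|1-\alpha|$. The upper bounds in Theorems 4.1 and 5.1 then apply.

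## 6 Discussion and Limitations

Leakage is a worst case over a whole subspace. Real data may occupy a smaller region on which ReLU is nearly linear, and our hypothesis can then fail. We do not claim that training produces small leakage, and we report no experiments. The constants are large and unoptimized: the proof gives gap at most $3000\,\ell(V)$ when $\ell(V)\le10^{-17}$, and hence $C=10^{17}$ overall. Operation counts assume exact real arithmetic.

## 7 Conclusion

The worst-case weighted activation commutator measures how far a subspace is from a clustering of neurons, uniformly in width and rank. For flags, the invariant objects are hierarchical clusterings. The distance to them is controlled by the root sum of squares of the levelwise commutators, and this order cannot be improved.

# Supplementary Information

In Appendices A and B, we write $P=P_V$, $Q=Q_V$ and $\ell=\ell(V)$.

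## A Proof of Proposition 3.4 (Commutator and Leakage)

Write $z=m+\Sigma^{1/2}g$, with $g$ standard Gaussian in $\mathbb R^d$. The range of $\Sigma$ lies in $V$, so $[D^2,P]\Sigma^{1/2}=QD^2\Sigma^{1/2}$. Gaussian integration by parts gives
$$\mathbb E[z_+g^\top]=D^2\Sigma^{1/2}.$$
For a coordinate of zero variance, the corresponding row vanishes on both sides. The coordinates of $g$ are orthonormal random variables, so Bessel's inequality yields
$$\|QD^2\Sigma^{1/2}\|_F^2\le\mathbb E\|Qz_+\|^2\le\ell^2\,\mathbb E\|z\|^2 .$$

Conversely, take a unit vector $x\in V$ and $z=(1+g)x$, with $g$ a scalar standard Gaussian. Then $\Sigma^{1/2}=xx^\top$ and $\mathbb E\|z\|^2=2$. If $\Phi$ is the normal distribution function,
$$D^2x=\Phi(-1)\,x+(\Phi(1)-\Phi(-1))\,x_+ .$$
Hence $\kappa(V)\ge2^{-1/2}(\Phi(1)-\Phi(-1))\|Qx_+\|\ge0.48\|Qx_+\|$. ∎

## B Proof of Theorem 4.1 (Dimension-Free Rigidity)

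The *defect* of a cluster frame $u_1,\dots,u_k$ is $\max_i\|Qu_i\|$. The empty frame has defect zero.

### B.1 Operations That Nearly Preserve the Subspace

**Lemma B.1.** Let $y,y_1,\dots,y_k\in\mathbb R^d$. Put $w=(\sum_iy_i^2)^{1/2}\in\mathbb R^d$ and $N=(\sum_i\|y_i\|^2)^{1/2}$.

(a) $\|Qy_+\|\le\ell\|y\|+\|Qy\|$. If $y\in V$, then $\|Q|y|\|\le2\ell\|y\|$.

(b) $\|Qw\|\le3\ell N+(\sum_i\|Qy_i\|^2)^{1/2}$.

(c) If all $y_i\in V$ and $q_i=y_i^2/w$, with $0/0=0$, then $\sum_i\|Qq_i\|^2\le4\pi\ell^2N^2$.

(d) If a cluster frame has defect at most $\delta$, then $\|Qs\|\le\sqrt2(\delta+3\ell)\|s\|$ for every $s$ in its span.

*Proof.* For (a), use $\|y_+-(Py)_+\|\le\|Qy\|$ and $|y|=2y_+-y$.

Suppose next that all $y_i\in V$. Let $Y=\sum_ig_iy_i$, with independent standard Gaussians $g_i$. Then $\mathbb E\|QY_+\|^2\le\ell^2N^2$, and
$$\mathbb EY_+=\frac{w}{\sqrt{2\pi}},\qquad \mathbb E[(g_i^2-1)Y_+]=\frac{q_i}{\sqrt{2\pi}}. \tag{B.1}$$
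To verify (B.1), fix a coordinate at which $w>0$. There $Y=wZ$, where $Z$ is standard Gaussian and has correlation $\rho=y_i/w$ with $g_i$. Now use
$$\mathbb E[g_i^2-1\mid Z]=\rho^2(Z^2-1),\qquad \mathbb EZ_+=\mathbb E[(Z^2-1)Z_+]=(2\pi)^{-1/2}.$$

The variables $(g_i^2-1)/\sqrt2$ are orthonormal, so Bessel's inequality applied to $QY_+$ gives (c). Jensen's inequality gives $\|Qw\|\le\sqrt{2\pi}\,\ell N$. For general $y_i$, replacing each $y_i$ by $Py_i$ does not increase $N$ and moves $w$ by at most $(\sum_i\|Qy_i\|^2)^{1/2}$. This proves (b).

For (d), let $s=\sum_ic_iu_i$. Disjointness gives $s_+=(\sum_i(c_i)_+^2u_i^2)^{1/2}$. By (b), $\|Qs_+\|\le(3\ell+\delta)\|s_+\|$. The same holds for $(-s)_+$, and $\|s_+\|+\|(-s)_+\|\le\sqrt2\|s\|$. ∎

### B.2 Error Reduction

**Lemma B.2 (Repair on Average).** Let $u_1,\dots,u_k$ be a cluster frame of defect at most $\delta$. Let $a_i>0$ with $\sum_ia_i^2=1$. One can compute nonnegative vectors $z_i$ with disjoint supports and $\|z_i\|\le1$ such that
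$$\sum_ia_i^2\|z_i-u_i\|^2\le(11\delta)^2,\qquad \sum_ia_i^2\|Qz_i\|^2\le(24\ell)^2 .$$

*Proof.* Define $F:\mathbb R^k\to\mathbb R^k$ by $F(0)=0$ and
$$F_i(\xi)=\Big(\frac{4\xi_i^2}{\|\xi\|}-3|\xi_i|\Big)_+ .$$
This map has three properties.

- We have $0\le F_i(\xi)\le|\xi_i|$. At most one $F_i(\xi)$ is positive, since positivity requires $\xi_i^2>\frac9{16}\|\xi\|^2$.
- It fixes every nonnegative vector with at most one nonzero entry.
- It is 11-Lipschitz. Indeed, the continuous map $\xi\mapsto(\xi_i^2/\|\xi\|)_i$ has Jacobian $\operatorname{diag}(s)(2I-ss^\top)$ at $\xi\ne0$, where $s=\xi/\|\xi\|$. This matrix has norm at most 2.

Set $y_i=a_iPu_i$, and apply $F$ to $(y_1,\dots,y_k)$ at each of the $d$ coordinates. That is, define
$$a_iz_i=(4q_i-3|y_i|)_+,$$
with $q_i$ as in Lemma B.1. The first property gives disjointness and $\|z_i\|\le1$. The other two give
$$\sum_i\|a_iz_i-a_iu_i\|^2\le11^2\sum_i\|y_i-a_iu_i\|^2\le(11\delta)^2 .$$

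Since $0\le q_i\le|y_i|$, the vector $4q_i-3|y_i|$ has norm at most $3\|y_i\|$. Lemma B.1(a) therefore gives
$$a_i\|Qz_i\|\le3\ell\|y_i\|+4\|Qq_i\|+6\ell\|y_i\| .$$
By Lemma B.1(c) and $\sum_i\|y_i\|^2\le1$, the root sum of squares is at most $(9+8\sqrt\pi)\ell\le24\ell$. ∎

**Lemma B.3 (Repair of Every Atom).** From a cluster frame of size $k\ge1$ and defect at most $10^{-3}$, one can compute a cluster frame of size $k$ and defect at most $2100\ell$.

*Proof.* Call the frame $u_1,\dots,u_k$ and put $\delta=10^{-3}$.

*Step 1 (Reweighting).* Start with weights $\omega_i=1$ and run $T=\lceil13\log_2(2k)\rceil$ rounds. In round $t$, apply Lemma B.2 to the original frame with $a_i^2=\omega_i/\sum_j\omega_j$, obtaining vectors $z_i^t$. Call $i$ *bad* in this round if either $\|z_i^t-u_i\|^2$ or $\|Qz_i^t\|^2$ exceeds 16 times its weighted mean over the indices. Then double the weight of each bad index.

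By Markov's inequality, the bad indices carry at most $1/8$ of the total weight. If $i$ is bad in $b_i$ rounds, then $2^{b_i}\le k(9/8)^T$. Hence
$$b_i\le T/13+T\log_2(9/8)<T/4.$$
The set $G_i$ of remaining rounds has size at least $3T/4$, and
$$\|z_i^t-u_i\|\le44\delta,\qquad\|Qz_i^t\|\le96\ell\qquad(t\in G_i). \tag{B.2}$$

*Step 2 (Voting).* Define the vectors
$$m_i=\frac1{|G_i|}\sum_{t\in G_i}z_i^t,\qquad w_i=\Big(\frac1{|G_i|}\sum_{t\in G_i}(z_i^t)^2\Big)^{1/2},\qquad v_i=(6m_i-5w_i)_+ .$$
Fix a coordinate. Let $p$ be the fraction of rounds in $G_i$ for which $z_i^t$ is positive there. Cauchy–Schwarz gives $m_i\le\sqrt p\,w_i$ at that coordinate. If $v_i$ is positive there, then $p>25/36$, so $z_i^t$ is positive there in more than $\frac{25}{36}\cdot\frac34T>T/2$ rounds. The supports are disjoint in each round, so this can happen for only one $i$. Thus the $v_i$ have disjoint supports.

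*Step 3 (Estimates).* By (B.2) and the triangle inequality, both $m_i$ and $w_i$ are within $44\delta$ of $u_i$. Therefore $\|v_i-u_i\|\le484\delta$, and $\|v_i\|\ge0.516$.

Also $\|Qm_i\|\le96\ell$, and Lemma B.1(b) gives $\|Qw_i\|\le99\ell$. Since $0\le m_i\le w_i$ and $\|w_i\|\le1$, we have $\|6m_i-5w_i\|\le5$. By Lemma B.1(a),
$$\|Qv_i\|\le(5+6\cdot96+5\cdot99)\ell=1076\ell .$$
The vectors $v_i/\|v_i\|$ form the required frame. ∎

### B.3 Extension

**Lemma B.4 (Adding an Atom).** Suppose that $\ell\le10^{-17}$. From a cluster frame of size $k<\dim V$ and defect at most $2100\ell$, one can compute a cluster frame of size $k+1$ and defect at most $10^{-3}$.

*Proof.* Let $S$ be the span of the frame $u_1,\dots,u_k$. Lemma B.1(d) gives $\|QP_S\|\le3000\ell$. Fix
$$M=2000,\qquad\beta=10^{-10},\qquad\gamma=10^{-7}.$$
Choose a unit vector $x\in V\cap S^\perp$. Let $x_i$ be its restriction to $\operatorname{supp}u_i$, and put $a_i=\|x_i\|$. For $A\subseteq[k]$, put $s_A=\sum_{i\in A}a_iu_i$, so that $\|s_A\|\le1$. Define
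$$y=(|x|-Ms_{[k]})_+,\qquad v_i^\pm=(\pm x)_+\wedge Ma_iu_i .$$
Then $\sum_{i\in A}v_i^\pm=(\pm x)_+-(\pm x-Ms_A)_+$. Lemma B.1(a) bounds each of the following norms by $(4+M+3000M)\ell$, so
$$\|Qy\|\le\beta,\qquad\Big\|Q\sum_{i\in A}v_i^\pm\Big\|\le\beta\quad\text{for all }A. \tag{B.3}$$

*Case 1: $\|y\|\ge\gamma$ (a new atom).* On $\operatorname{supp}y\cap\operatorname{supp}u_i$ we have $Ma_iu_i<|x_i|$. This set is empty if $a_i=0$. Otherwise the restriction of $u_i$ to it has norm at most $1/M$.

Delete $\operatorname{supp}y$ from every $u_i$, renormalize, and add the atom $y/\|y\|$. The new atom is within $\beta/\gamma=10^{-3}$ of $V$. Each other atom is within
$$\frac{3000\ell+1/M}{\sqrt{1-M^{-2}}}<10^{-3}$$
of $V$. This case includes $k=0$.

*Case 2: $\|y\|<\gamma$ (splitting an atom).* By (B.3), $\|Q\sum_i\sigma_iv_i^\pm\|\le2\beta$ for all signs $\sigma_i$. Averaging the square over signs gives $\sum_i\|Qv_i^\pm\|^2\le4\beta^2$.

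Outside the supports of the $u_i$ we have $y=|x|$, so $\sum_ia_i^2\ge1-\gamma^2$. Let $y_i$ be the restriction of $y$ to $\operatorname{supp}u_i$. Some $i$ with $a_i>0$ then satisfies
$$\|Qv_i^+\|^2+\|Qv_i^-\|^2+\|y_i\|^2\le\frac{8\beta^2+\gamma^2}{1-\gamma^2}\,a_i^2\le\zeta^2a_i^2,\qquad\zeta=1.1\cdot10^{-7}.$$

We show that neither $v_i^+$ nor $v_i^-$ is too small. Coordinatewise,
$$|x_i-(v_i^+-v_i^-)|=y_i,\qquad 0\le v_i^++v_i^-=|x_i|-y_i\le Ma_iu_i .$$
Since $\langle x_i,u_i\rangle=0$, the first relation gives $|\langle v_i^+-v_i^-,u_i\rangle|\le\zeta a_i$. The second gives
$$\langle v_i^++v_i^-,u_i\rangle\ge\frac{\|v_i^++v_i^-\|^2}{Ma_i}\ge\frac{(1-\zeta)^2a_i}M .$$
Consequently
$$\|v_i^\pm\|\ge\langle v_i^\pm,u_i\rangle\ge\frac{a_i}2\Big(\frac{(1-\zeta)^2}M-\zeta\Big)\ge\frac{a_i}{3M}.$$
Replace $u_i$ by the two vectors $v_i^\pm/\|v_i^\pm\|$. They have disjoint supports inside $\operatorname{supp}u_i$, and each is within $3M\zeta<10^{-3}$ of $V$.

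To compute the frame, form the candidate from Case 1 and the $k$ candidates from Case 2. Discard those containing a zero vector, and choose one of least defect. ∎

### B.4 Completion of the Proof

For part 1, let $x\in V$ be a unit vector. Since $(P_Sx)_+\in S$,
$$\|Qx_+\|\le\|x_+-(P_Sx)_+\|+\|Q(P_Sx)_+\|\le2\operatorname{gap}(V,S).$$

For parts 2 and 3, start with the empty frame and alternate the constructions of Lemmas B.4 and B.3, $r$ times each. If $\ell\le10^{-17}$, this produces $r$ atoms with defect at most $2100\ell$. By Lemma B.1(d) and (1), their span $S$ satisfies $\operatorname{gap}(V,S)\le3000\ell$.

Neither construction uses the value of $\ell$, and both always produce nonnegative vectors with disjoint supports. If $\ell>10^{-17}$, zero vectors may prevent the procedure from finishing. In that event, output any $r$-dimensional coordinate subspace. Whichever output occurs in this range, its gap is at most $1\le10^{17}\ell$.

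Each stage uses $O(r\log2r)$ applications of $P$, each costing $O(dr)$. Finding $x$ requires one linear system with at most $r$ equations and unknowns. The total cost is $O(dr^3\log2r)$. ∎

## C Proofs for Flags

### C.1 Proof of Theorem 5.1 (Flag Rigidity)

Let $S_j$ be the cluster subspace that Theorem 4.1 gives for $V_j$. Put
$$\Pi_j=P_{S_j},\qquad\delta_j=\operatorname{gap}(V_j,S_j),\qquad\Delta=\Big(\sum_j\delta_j^2\Big)^{1/2}.$$
It suffices to construct a cluster flag within $4\Delta$ of $V_\bullet$. If $4\Delta\ge1$, a coordinate flag works. Assume that $4\Delta<1$.

*Step 1 (Assigning parents).* For $j<L$, assign to each atom $v$ of $S_{j+1}$ a *parent*: an atom of $S_j$ whose support carries the largest part of $\|v\|^2$. Break ties arbitrarily. Let $G_j$ be the coordinate projector onto
$$\bigcup_v\big(\operatorname{supp}v\cap\operatorname{supp}(\operatorname{parent}(v))\big).$$
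We claim that
$$\|(I-G_j)\Pi_j\|\le\sqrt2(\delta_j+\delta_{j+1}). \tag{C.1}$$

Fix an atom $u$ of $S_j$ and put $e=u-\Pi_{j+1}u$. Since $V_j\subseteq V_{j+1}$, we have $\|e\|\le\delta_j+\delta_{j+1}$. The vector $(I-G_j)u$ is the part of $u$ outside the supports of its children.

Outside all supports of atoms of $S_{j+1}$, we have $u=e$. Now let $v$ be an atom of $S_{j+1}$ that is not a child of $u$. At most half of $\|v\|^2$ lies on $\operatorname{supp}u$. Write $u^v,e^v$ for the restrictions to $\operatorname{supp}v$. Cauchy–Schwarz gives
$$\|e^v\|^2=\|u^v\|^2-\langle u,v\rangle^2\ge\tfrac12\|u^v\|^2 .$$
Summing yields $\|(I-G_j)u\|^2\le2\|e\|^2$. The vectors $(I-G_j)u$ have disjoint supports as $u$ varies, which proves (C.1).

*Step 2 (Building the flag).* Define
$$R_L=\Pi_L,\qquad R_j=R_{j+1}G_j\Pi_j,\qquad T_j=\operatorname{Im}R_j .$$
Then $T_j\subseteq T_{j+1}$ and $\dim T_j\le\dim V_j$. For an atom $u$ of $S_j$,
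$$R_ju=\sum_{v\text{ child of }u}\langle u,v\rangle\,R_{j+1}v .$$
The coefficients are nonnegative, and each $v$ has one parent. By downward induction, $R_j$ sends the atoms of $S_j$ to nonnegative vectors with disjoint supports. Hence each $T_j$ is a cluster subspace.

*Step 3 (Adding the errors).* For any orthogonal projector $E$,
$$\|x-Ey\|^2=\|x-Ex\|^2+\|E(x-y)\|^2.$$
Induction gives Sen's inequality for orthogonal projectors $E_1,\dots,E_n$:
$$\|x-E_n\cdots E_1x\|^2\le\sum_{i=1}^n\|x-E_ix\|^2. \tag{C.2}$$

Let $x\in V_j$ be a unit vector. For $m\ge j$ we have $x\in V_m$, so $\|x-\Pi_mx\|\le\delta_m$. For $j\le m<L$, (C.1) then gives
$$\|x-G_mx\|\le\delta_m+\sqrt2(\delta_m+\delta_{m+1}).$$
Apply (C.2) to $R_j=\Pi_LG_{L-1}\Pi_{L-1}\cdots G_j\Pi_j$. With Minkowski's inequality, this gives
$$\|x-R_jx\|^2\le\big(1+(1+2\sqrt2)^2\big)\Delta^2\le16\Delta^2 .$$
Thus $\|Q_{T_j}P_{V_j}\|\le4\Delta<1$. The projection from $V_j$ to $T_j$ is therefore injective, and the dimensions agree. By (1), $\operatorname{gap}(V_j,T_j)\le4\Delta$. Every step uses polynomially many operations. ∎

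### C.2 Proof of Theorem 5.2 (Sharpness)

By scaling the $\varepsilon_j$ down, we may assume that $\eta=(\sum_j\varepsilon_j^2)^{1/2}\le1$. Put $\alpha_j=\varepsilon_j/2$. Label the standard basis of $\mathbb R^{2L+1}$ as $e_0,p_1,n_1,\dots,p_L,n_L$, and define
$$v=e_0+\sum_{j=1}^L\alpha_jp_j,\qquad K_j=\operatorname{span}(p_1,n_1,\dots,p_{j-1},n_{j-1},\,p_j+n_j),\qquad V_j=K_j+\mathbb Rv .$$
The $V_j$ are nested.

*Step 1 (Each level has small leakage).* Let $v_j=e_0+\sum_{i>j}\alpha_ip_i$. The component of $v$ orthogonal to $K_j$ is
$$h_j=v_j+\tfrac{\alpha_j}2(p_j-n_j).$$
The space $K_j\oplus\mathbb Rv_j$ is a cluster subspace. Its gap from $V_j$ is the sine of the angle between $v_j$ and $h_j$, which is at most $\alpha_j/\sqrt2$. Theorem 4.1(1) gives $\ell(V_j)\le\varepsilon_j$.

*Step 2 (Each level forces a correction).* Let $T_\bullet$ be a cluster flag, and put $\rho=\max_j\operatorname{gap}(V_j,T_j)$. We may assume that $\rho\le1/16$. Then
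$$\langle p_j,P_{T_j}n_j\rangle\ge\langle p_j,P_{V_j}n_j\rangle-\rho=\frac12-\frac{\alpha_j^2}{4\|h_j\|^2}-\rho\ge\frac38 .$$
So the coordinates $p_j$ and $n_j$ belong to one atom of $T_j$. Its entries $b,c$ there satisfy $bc\ge3/8$ and $b^2+c^2\le1$. In particular, $c\ge3/8$.

On these two coordinates, every vector of $T_j$ is a multiple of $(b,c)$, whereas $v$ equals $(\alpha_j,0)$. The distance from $(\alpha_j,0)$ to that line is
$$\frac{\alpha_jc}{\sqrt{b^2+c^2}}\ge\frac{3\alpha_j}8.$$

*Step 3 (The corrections are orthogonal).* The vector $P_{T_1}v$ lies in every $T_j$, and the coordinate pairs are disjoint. Since $v\in V_1$,
$$\rho^2\|v\|^2\ge\|v-P_{T_1}v\|^2\ge\frac9{64}\sum_j\alpha_j^2=\frac{9\eta^2}{256}.$$
Finally, $\|v\|^2\le5/4$, so $\rho\ge\eta/6\ge\eta/16$. ∎
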